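# The Complexity of Minimax Intervention Design for Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to learn a causal graph from its essential graph with the fewest adaptive single-vertex interventions in the worst case. On general graphs, the best published guarantee is an $O(\log n)$-approximation, and the complexity of the problem has been unknown.

We give a deterministic $(1+\varepsilon)$-approximation that runs in time $n^{\tilde O(\log n)}$ for every fixed $\varepsilon$. It returns a policy together with a bound on its worst-case cost. We then show that, under the Exponential Time Hypothesis, this running time is essentially necessary. Finally, we show that computing the exact optimum is PSPACE-complete.

## 1 Introduction

Observational data determine a causal DAG only up to Markov equivalence. The remaining edge directions have to be learned from experiments. Since experiments are expensive, a long line of work asks how to choose them (He and Geng 2008; Hauser and Bühlmann 2014; Shanmugam et al. 2015; Squires et al. 2020; Choo, Shiragur, and Bhattacharyya 2022).

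**Adaptive Intervention Design.** We use the standard model, with no latent variables and ideal single-vertex interventions. The undirected edges of the essential graph form a chordal graph $G$ on $n$ vertices. The DAGs of the equivalence class correspond to the acyclic orientations of $G$ in which every parent set is a clique. We call these simply *orientations*.

An intervention, or *query*, at $v$ returns the parent set $\mathrm{Pa}(v)$. A deterministic policy makes queries until a single orientation is consistent with the answers. Let $\mathrm{OPT}(G)$ be the smallest worst-case number of queries of such a policy.

**The Minimax Problem.** Worst-case cost is one of the standard objectives of the area; see Squires et al. (2020, Section 6). On trees it amounts to vertex ranking and can be optimized in linear time (Schäffer 1989; Onak and Parys 2006). Greenewald et al. (2019) give a 2-approximation for the Bayesian version on trees.

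Less is known on general graphs. He and Geng (2008) and Hauser and Bühlmann (2014) propose rules that look one step ahead. Porwal, Srivastava, and Sinha (2022) show that every DAG needs at least $(n-r)/2$ queries, where $r$ is the number of maximal cliques. Choo, Shiragur, and Bhattacharyya (2022) use $O(\log n)$ times as many queries as are needed to verify the true DAG. That factor is tight against verification, but this says nothing about how closely one can approach the best policy.

Non-adaptive design with costs is NP-hard (Lindgren et al. 2018). We know of no hardness result for the adaptive problem with unit costs. How close to the minimax policy can an algorithm get, and in what time?

### 1.1 Results

This paper shows the following.

- There is a deterministic $(1+\varepsilon)$-approximation with running time $n^{\tilde O(\log n)}$ on every essential graph (Theorem 1).
- Under the Exponential Time Hypothesis (ETH), approximating $\mathrm{OPT}(G)$ within some constant factor $1+\varepsilon_0$ requires time $n^{(\log n)^{1-o(1)}}$ (Theorem 8). Thus the optimum has no polynomial-time approximation scheme, and our exponent is essentially the best possible.
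- Deciding whether $\mathrm{OPT}(G)$ is at most a given number is PSPACE-complete. Running an exactly optimal policy is PSPACE-hard (Theorem 11).

The algorithm divides queries into two kinds according to their answers. Queries of the first kind always lower the optimal remaining cost, so they can be made freely. A small number of queries of the second kind suffices to split the graph in one of polynomially many ways.

## 2 An Approximation Scheme

Our goal in this section is the following theorem.

**Theorem 1.** *Given $G$ and $\varepsilon\in(0,1)$, a deterministic algorithm computes a number $B\le(1+\varepsilon)\mathrm{OPT}(G)$ and runs a policy that never uses more than $B$ queries. Its running time is $2^{O(\varepsilon^{-4}\log^2 n\,(\log\log n)^4)}$.*

### 2.1 Preliminaries

Write $\lambda=\log_2 n$, and let $\omega$ denote the clique number. We use two standard facts about chordal graphs (Blair and Peyton 1993). Any clique, in any order, can be placed first in an orientation. The maximal cliques of a connected chordal graph form a *clique tree*, in which the cliques containing any given vertex form a subtree. The intersection of two adjacent cliques is a *separator*.

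We will often use the following rule.

> (★) If $x\to w$, and $c\ne x$ is adjacent to $w$ but not to $x$, then every common neighbor of $x$ and $c$ is a parent of $c$.

Indeed, $w\to c$ because parent sets are cliques. An edge $c\to w'$ to a common neighbor would force $w'\to x$ and close a cycle.

A *state* $\Sigma$ is a consistent set of answers, and $\mathrm{OPT}(\Sigma)$ is the optimal remaining cost. To *reveal* a vertex is to add its answer to the state. This never increases $\mathrm{OPT}$.

An edge is *open* if the consistent orientations disagree on it. The components of the graph of open edges are the *cells*. A cell, and each of its vertices, is *open* if the cell has at least two vertices, and *closed* otherwise.

**Lemma 2 (Hauser and Bühlmann 2012).** *All vertices of a cell have the same parents outside it, called its gate. The consistent orientations are obtained by orienting the subgraphs induced by the cells arbitrarily and independently. The cells can be computed in polynomial time.*

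A *module* of an orientation is a connected set whose vertices have the same parents outside it. Reorienting a module gives another orientation and changes no parent set outside it. Hence an unqueried module lies in one cell. An adversary can play separately in disjoint unqueried modules $W_i$, so
$$\mathrm{OPT}(\Sigma)\ge\sum_i \mathrm{OPT}(G[W_i]),\tag{1}$$
with equality when the $W_i$ are the cells. When working inside a cell, we omit its gate from parent sets.

Fix an orientation of a connected graph $H$. Let $F(v)=\mathrm{Pa}(v)\cup\{v\}$, and let $R(v)$ consist of $v$ and its descendants. An induced path has no two edges pointing to the same vertex, so every connected induced subgraph has a unique source. It follows that $R(v)$ is the component of $H-\mathrm{Pa}(v)$ containing $v$. When $v$ is revealed, the complement of $R(v)$ is empty or a single cell, the *upstream* cell.

The *elimination tree* joins each non-source vertex to its last parent. The subtree of $v$ is $R(v)$. Each cell is a connected piece of this tree, with its source on top. Call $w$ a *successor* of $v$ if $\mathrm{Pa}(w)=F(v)$. This is a covered edge in the sense of Chickering (1995), and $\{v,w\}$ is a module. Going down a tree edge, $|F|$ grows by at most one, and it grows exactly when the child is a successor.

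Call $v$, and its answer, *full* if $F(v)$ is a maximal clique, and *slack* otherwise. Let $m(H)$ be the number of vertices minus the number of maximal cliques. The following counting appears in Porwal, Srivastava, and Sinha (2022).

**Lemma 3.** *Every orientation has exactly $m(H)$ slack vertices, and a vertex is slack exactly when it has a successor. A vertex that is slack in its cell is slack in $H$.*

*Proof.* Each maximal clique equals $F(v)$ for its last vertex $v$ and for no other vertex. If $v$ is slack, the first common neighbor of $F(v)$ in a topological order is a successor. The converse is clear. A successor within a cell is a successor in $H$. ∎

The last vertex of a clique meeting $R(v)$ lies in $R(v)$. So the number of slack vertices in $R(v)$ is $|R(v)|$ minus the number of maximal cliques meeting $R(v)$. In particular, it can be computed from $\mathrm{Pa}(v)$.

Let $m(\Sigma)$ be the sum of $m$ over the cells. Define the *loss* of an answer to be 1 minus the decrease in $m(\Sigma)$. For an answer $P$ at $v$, taken within its cell,
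$$\text{loss}=[\,v\text{ is full}\,]-[\,P\text{ is a nonempty maximal clique of the upstream cell}\,].\tag{2}$$
To see this, place $P$ and then $v$ first. A vertex and its successor stay in one cell unless one of them is $v$. So only $v$ and the last vertex of $P$ can stop being slack, and (2) follows.

The cost of a complete play is $m(G)$ plus its total loss. The answer $\emptyset$ never has negative loss. Also, placing a largest clique first makes $\omega-1$ vertices slack. Therefore
$$\mathrm{OPT}\ge m\ge\omega-1.\tag{3}$$

### 2.2 Warm-up: Slack Answers Are Never Wasted

We first show that a query which turns out to be slack is as good as an optimal query.

**Lemma 4.** *Suppose that, in an orientation consistent with $\Sigma$, an unqueried vertex $v$ has an unqueried successor. Let $\Sigma'$ be obtained by revealing $v$. Then $\mathrm{OPT}(\Sigma')\le \mathrm{OPT}(\Sigma)-1$.*

*Proof.* We use induction on the number of unqueried vertices. Let $P=\mathrm{Pa}(v)$. In $\Sigma'$, the cell of a successor of $v$ has gate $F(v)$. The source of that cell is always a successor. Thus $v$ has an unqueried successor in every orientation consistent with $\Sigma'$.

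The state $\Sigma$ has an open edge. Let $u$ be an optimal first query for it. If $\Sigma'$ determines $\mathrm{Pa}(u)$, the claim is immediate. Otherwise choose an orientation consistent with $\Sigma'$ such that revealing $u$ gives a state $\Sigma''$ with $\mathrm{OPT}(\Sigma'')\ge \mathrm{OPT}(\Sigma')-1$. It suffices to show $\mathrm{OPT}(\Sigma'')\le \mathrm{OPT}(\Sigma)-2$.

- **Case 1: $u$ is not a successor of $v$.** Starting from $\Sigma$, reveal $u$, which lowers the optimum. Then reveal $v$, which lowers it again by induction.
- **Case 2: $u$ is a successor of $v$.** Then $u$ is the source of an open cell of $\Sigma'$. The second vertex $x$ of this cell is a successor of $u$. Reverse the edge $v\to u$. Now $\mathrm{Pa}(u)=P$, $\mathrm{Pa}(v)=P\cup\{u\}$, and $x$ is a successor of $v$. As in Case 1, revealing $u$ and then $v$ in this orientation lowers $\mathrm{OPT}(\Sigma)$ by at least two. Reversing the edge is a bijection between the orientations of the resulting state and those of $\Sigma''$. It preserves all other parent sets, so the two states have the same optimum. ∎

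### 2.3 Finding a Balanced Block

In this subsection $H$ is connected, and we count only full answers. All procedures take polynomial time. The first one cuts through a large clique.

**Lemma 5.** *Let $\omega\ge12$ and $h=\lfloor\omega/12\rfloor$. With $O(\lambda)$ full answers, one can find a vertex $v$ such that $R(v)$ and its complement each contain at least $h$ slack vertices.*

*Proof.* Call a full vertex $u$ *late* if $R(u)$ has fewer than $h$ slack vertices, and *early* if its complement does. A full vertex that is neither can be returned.

Let $K_0$ be a largest clique. Let $\mathcal B$ be the set of cliques reachable from $K_0$ in the clique tree through separators of size at least $\omega-h$, and let $Z$ be their union. Deleting fewer than $\omega-h$ vertices leaves $Z$ connected. We need two facts about a vertex $u\in Z$.

*(a) If $u$ is early, then $|F(u)|\le h$ and $Z\setminus\mathrm{Pa}(u)\subseteq R(u)$.* The elimination-tree path above $u$ has at least $|F(u)|-1$ slack vertices, which gives the first claim. The second follows because $Z\setminus\mathrm{Pa}(u)$ is connected.

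*(b) If $u$ is late, then $F(u)\in\mathcal B$.* Suppose not, and let $S$ be the separator on the edge leaving $\mathcal B$ toward $F(u)$. Then $|S|<\omega-h$. The component $Q$ of $H-S$ containing $Z\setminus S$ avoids $F(u)$ and has a neighbor of $u$. So $Q\subseteq R(u)$. Its source $q$ has $|F(q)|\le\omega-h$, and $R(q)$ contains the last vertex of $K_0$. The tree path between these two vertices has at least $h$ slack vertices, a contradiction.

Let $L^*$ be the clique of $\mathcal B$ whose last vertex is earliest in a fixed topological order. By (b), for every late $u\in Z$, either $L^*=F(u)$ or $L^*$ avoids $R(u)$.

The procedure maintains a set $\mathcal A\subseteq\mathcal B$ containing $L^*$, initially $\mathcal B$. It also maintains the set $\mathcal S$ of maximal cliques of size at most $h$ that contain all early vertices found so far.

In each round, let $K$ be a centroid of the tree $\mathcal B$ with respect to $\mathcal A$. For $L\in\mathcal A\setminus\{K\}$, let $Q_L$ be the component of $H-K$ meeting $L$. At most half of $\mathcal A$ shares any one component. The connectivity of $Z$ gives $|N(Q_L)|\ge\omega-h$, so $|K\setminus N(Q_L)|\le h$. Call $u\in K$ *good* if:

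1. it is not in $F(e)$, where $e$ is the most recent early vertex found, if any;
2. it lies in at most half of the cliques of $\mathcal S$; and
3. $u\notin N(Q_L)$ for at most a quarter of the cliques $L\in\mathcal A$.

These conditions exclude at most $h$, $2h$ and $4h$ vertices. So there are at least $\omega-8h\ge2h+2$ good vertices. Query them until a full vertex $u$ with $F(u)\ne K$ appears. This takes at most two full answers. If none appears, we have found at least $2h+1$ slack vertices of $K$, and we return the median one.

If $u$ is late, keep only those $L\ne K$ for which $Q_L$ meets $F(u)$ or $u\notin N(Q_L)$. Every discarded clique meets $R(u)$ and differs from $F(u)$. Hence $L^*$ survives, while $|\mathcal A|$ falls to at most $3/4$ of its value.

If $u$ is early, then (a) and condition 1 show that it is a proper descendant of all previous early vertices. By (a) again, these lie in $\mathrm{Pa}(u)$. So the new $\mathcal S$ contains $F(u)$, and it has at most half its former size.

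There are therefore $O(\lambda)$ rounds. ∎

Next consider the following *pursuit*. The *target* is initially $H$. In each step we reveal a vertex of the target, and an opponent chooses one of the resulting cells as the new target. We may also make auxiliary queries, but these are ignored when forming cells. Let
$$w(m)=\sqrt{m\lambda}+\lambda\log_2(2m).$$

**Lemma 6.** *The target can be reduced to one vertex with $O(w(m(H)))$ steps and full answers.*

*Proof.* Let $\mu$ and $\omega\le\mu+1$ be the value of $m$ and the clique number of the current target. By Lemma 3, $\mu$ never increases.

- **Case 1: $\mu\le144$.** Repeatedly reveal a clique that splits the target into parts of at most half its size (Gilbert, Rose, and Edenbrandt 1984). This finishes in $O(\lambda)$ steps.
- **Case 2: $\mu>144$ and $\omega\le\min\{\mu/4,\sqrt{\mu\lambda}\}$.** Root a clique tree of the target. Give each clique a weight equal to the number of its vertices outside its parent clique, minus one. The weights are nonnegative and sum to $\mu$. Reveal the vertices of a weighted centroid, skipping those that have left the target. If the new target is open, it lies with its gate in the union $H'$ of the cliques of one branch. Its value of $m$ is at most $m(H')\le\mu/2+\omega\le3\mu/4$.
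- **Case 3: otherwise.** Here $\omega\ge12$. Reveal the vertex given by Lemma 5. This costs $O(\lambda)$ and lowers $\mu$ by $\Omega(\min\{\mu,\sqrt{\mu\lambda}\})$.

Halving $\mu$ thus costs $O(\sqrt{\mu\lambda}+\lambda)$. Summing over the halvings proves the lemma. ∎

A slack vertex can have exponentially many possible parent sets. To obtain a short list of outcomes, we extend it to a larger object.

A *block* is a pair $(S,L)$, where $L$ is a maximal clique and $S$ is empty or the intersection of $L$ with another maximal clique. There are at most $n^2$ blocks. A block *occurs* if the vertices of $L\setminus S$ come last in $L$ and have no parents outside $L$. Every block occurs in some orientation.

To reveal a block is to reveal $L\setminus S$. This set is a module, so the resulting cells do not depend on its internal order. The same observation underlies the counting algorithm of Wienöbst, Bannach, and Liśkiewicz (2021). Applying Lemma 4 to the vertices of $L\setminus S$ in order gives
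$$\mathrm{OPT}(H)\ge|L\setminus S|-1+\sum_{\text{cells }W}\mathrm{OPT}(W).\tag{4}$$
A block is *balanced* if each of these cells has $m(W)\le m(H)/2$.

**Lemma 7.** *If $H$ has at least two vertices, one can find and reveal a balanced block that occurs, using $O(w(m(H)))$ full answers.*

*Proof.* Let $v^*$ be the deepest vertex of the elimination tree whose subtree has more than $m(H)/2$ slack vertices. Revealing $v^*$ leaves cells with $m\le m(H)/2$. It therefore suffices to find a block with $v^*\in L\setminus S$. We run three separate pursuits, choosing the targets ourselves.

*Finding $v^*$.* For the source $s$ of any cell, $R(s)$ is the component of $H$ minus the gate that contains the cell. So we know $R(s)$ and its number of slack vertices. Among the cells where this number exceeds $m(H)/2$, the one with the smallest $R(s)$ contains $v^*$. Take it as the target.

*Finding $L$.* Call a vertex *linked* if it is reached from $v^*$ by a chain of zero or more successors. We seek a full linked vertex $z$ and put $L=F(z)$.

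A vertex $v$ is linked exactly when $F(v^*)\subseteq F(v)$ and no vertex of $F(v)\setminus F(v^*)$ has a parent outside $F(v)$. We test this by querying those vertices until one fails. A vertex other than $v$ that passes is slack, so the test takes at most two full answers.

If $v^*$ is full, we are done. Otherwise reveal it, and start from a cell with gate $F(v^*)$. The invariant is that the source of the target is linked, and all successor chains from this source stay in the target. After revealing a vertex $v$ of the target, test it.

- If $v$ is linked and full, stop.
- If $v$ is linked and slack, take a cell with gate $F(v)$.
- If $v$ is not linked, take the cell containing the old source.

The invariant persists because an unrevealed vertex and an unrevealed successor share a cell. A target with one vertex consists of a full linked vertex.

*Finding $S$.* Let $K=F(v^*)$, and call a vertex of $K$ *outer* if it has a parent outside $K$. Every non-outer vertex of $K$ other than $v^*$ is slack. Query $K$ until an outer vertex appears. If there is none, put $S=\emptyset$.

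Otherwise pursue the last outer vertex $y$. The cells divide $K$ into consecutive groups in a known order. After each step, query these groups from last to first until an outer vertex appears. This identifies the cell of $y$ with at most one new full answer.

Put $S=K\cap F(y)$, which is an initial segment of $L$. No vertex of $L\setminus S$ has a parent outside $L$. Hence none is adjacent to a parent of $y$ outside $K$. It follows that $S=L\cap L'$ for any maximal clique $L'\supseteq F(y)$.

Finally, query $L\setminus S$. All of its vertices except $z$ are slack. ∎

### 2.4 The Algorithm

Let $\tau=\lceil c\,\varepsilon^{-2}\lambda\log_2^2(2\lambda)\rceil$ for a sufficiently large constant $c$.

We can test whether $\mathrm{OPT}(H)\le\tau$, and play optimally if so, in time $2^{O(\tau^2)}$. By (3), the answer is no if $\omega>\tau+1$. Otherwise there are at most $n^2 2^{\tau+1}$ pairs of a query and an answer, and we search the game tree to depth $\tau$.

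**Split and Solve.** Begin with the components of $G$, and process each graph $H$ as follows.

- **Case 1:** If $\mathrm{OPT}(H)\le\tau$, leave it for the end.
- **Case 2:** Otherwise apply Lemma 7. Recursively process the cells obtained by revealing the block alone.

No query is repeated. When the recursion ends, use all the answers received to solve the remaining cells optimally. Each of these has optimum at most $\tau$.

To estimate the optimum, let $f(H)=\mathrm{OPT}(H)$ in Case 1. In Case 2, let
$$f(H)=\max_{\text{balanced }(S,L)}\Big(|L\setminus S|-1+\sum_{\text{cells }W}f(W)\Big).$$
Let $f(G)$ be the sum over the components of $G$.

**Proof of Theorem 1.** The recursion for $f$ has depth $O(\lambda)$ and polynomial branching. So both the estimator and the policy run in time $2^{O(\tau^2)}$. By (4), $f(G)\le\mathrm{OPT}(G)$.

Fix a run of the policy. Let $\mathcal N$ be the set of graphs handled by Case 2. Let $b$ be the total number of vertices revealed in blocks, and let $\Sigma$ be the state that reveals only those vertices. The definition of $f$ gives
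$$b+\mathrm{OPT}(\Sigma)\le f(G)+|\mathcal N|.$$

Consider the other queries made during the recursion. A vertex that is full in $G$ is full in every cell containing it. So $O(\sum_{H\in\mathcal N}w(m(H)))$ of these queries are full in $G$.

For each of the slack ones, fix a successor. If this successor was revealed in a block, it is the first revealed vertex of that block in topological order. Distinct vertices have distinct successors, so this happens at most $|\mathcal N|$ times. Add the remaining slack vertices to $\Sigma$ in topological order. By Lemma 4, each lowers the optimum by at least one, and so pays for itself. The total cost of the policy is therefore at most
$$f(G)+O\Big(\sum_{H\in\mathcal N}w(m(H))\Big).$$

Since $m$ halves at each level, the graphs in $\mathcal N$ with $2^i\le m(H)<2^{i+1}$ form an antichain in the recursion tree. By (4), their optima sum to at most $\mathrm{OPT}(G)$. Each optimum is at least $\max\{\tau,2^i\}$. Hence
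$$\sum_{H\in\mathcal N}w(m(H))\le \mathrm{OPT}(G)\sum_{i\ge0}\frac{w(2^{i+1})}{\max\{\tau,2^i\}}=O\Big(\sqrt{\frac{\lambda}{\tau}}+\frac{\lambda\log^2\tau}{\tau}\Big)\mathrm{OPT}(G).$$

For large $c$, the policy always costs at most $f(G)+\frac{\varepsilon}{2}\mathrm{OPT}(G)$. This implies $\mathrm{OPT}(G)\le2f(G)$, so we may return $B=(1+\varepsilon)f(G)$. ∎

## 3 A Matching Lower Bound on the Running Time

This section shows that the running time in Theorem 1 cannot be substantially improved.

**Theorem 8.** *Assume ETH. There is a constant $\varepsilon_0>0$ such that, for every $\eta>0$, no algorithm approximates $\mathrm{OPT}(G)$ within a factor $1+\varepsilon_0$ in time $n^{O((\log n)^{1-\eta})}$.*

We use an intermediate *covering game*. It has a universe $U$ and disjoint nonempty sets of *options* $\Lambda_1,\dots,\Lambda_k$. Each option $\alpha$ has a nonempty, downward-closed family $\mathcal F_\alpha$ of subsets of $U$. The value of the game is
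$$\Gamma=\max_{\alpha_1\in\Lambda_1,\dots,\alpha_k\in\Lambda_k}\ \min_{T\subseteq U}\big(|T|+\#\{i:T\in\mathcal F_{\alpha_i}\}\big).$$
Note that $1\le\Gamma\le k$.

By sparsification (Impagliazzo, Paturi, and Zane 2001) and the quasi-linear PCP theorem (Dinur 2007), ETH gives constants $d,q,\gamma>0$ with the following property. Consider binary constraint systems with $M$ constraints, alphabet size $q$, and a simple constraint graph with degrees between $1$ and $d$. For no $\eta>0$ can one distinguish, in time $2^{O(M^{1-\eta})}$, satisfiable systems from those in which every assignment violates at least $\gamma M$ constraints.

The next lemma groups the variables into about $\sqrt M$ classes, as in the birthday repetition of Aaronson, Impagliazzo, and Moshkovitz (2014).

**Lemma 9.** *There is a constant $\delta>0$ for which the following holds. Such a system can be turned, in time $2^{O(k)}$, into a covering game with $k=\Theta(\sqrt M)$, $2k\le|U|=O(k)$, and $2^{O(k)}$ options. In the satisfiable case $\Gamma\ge k-\delta k/2$. In the other case $\Gamma\le k-\delta k$.*

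*Proof.* Color the variables so that:

- variables within distance two have different colors;
- each color is used at most $\lceil\sqrt M\rceil$ times; and
- each pair of colors carries at most one constraint.

When we color greedily, these rules forbid $O(\sqrt M)$ colors at each step. So an even number $k=\Theta(\sqrt M)$ of colors suffices. Let $\Lambda_i$ be the set of assignments to the variables of color $i$.

Partition the pairs of colors into $k-1$ perfect matchings. A *test* consists of one matching and a symbol $a$ for each of its pairs $i<j$. If the pair carries a constraint, the test *rejects* the options of $\Lambda_i$ that give their endpoint the value $a$. It also rejects the options of $\Lambda_j$ whose value at the other endpoint is incompatible with $a$. If the pair carries no constraint, the test rejects all of $\Lambda_i$ and none of $\Lambda_j$.

For a satisfying assignment, every test rejects at most $k/2$ of its $k$ options. If an assignment violates $\gamma M$ constraints, then some matching carries at least $\delta k$ of them. Using the assigned values as symbols gives a test that rejects at least $k/2+\delta k$ options.

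There are $2^{O(k)}$ tests. By the Gilbert–Varshamov construction, we can give them codewords of length $k/2$ over a constant alphabet $[Q]$, with $Q\ge4$, such that any two agree in at most $\delta k/2$ positions. View the codeword of a test $e$ as a subset $T_e$ of $U=[k/2]\times[Q]$. Let $\mathcal F_\alpha$ consist of the sets that contain no $T_e$ for which $e$ rejects $\alpha$.

Fix the options of a satisfying assignment. A set containing no $T_e$ costs at least $k$. A set containing exactly one costs at least $k/2+k/2$. A set containing two has size at least $k-\delta k/2$. In the other case, for every choice of options some $T_e$ costs at most $k-\delta k$. ∎

**The Graph.** Duplicate options so that each $|\Lambda_i|>k$. Let $N=2|U|$. Start with a *core* clique $C=\mathbb Z_N$, arranged on a circle, and identify $U$ with the even residues. Attach two kinds of subgraphs.

- **Hooks.** Take any $X\subsetneq C$ and distinct $u,a\in X$ such that the clockwise arc from $u$ to $a$ lies in $X$. Add $k+1$ copies of a path $y,p,f_1,\dots,f_7$. Join $y$ to $X$, join $p$ to $X\setminus\{u\}$, and join each $f_j$ to $X\setminus\{u,a\}$.
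- **Branches.** For each $i$, add a *hub* $s_i$ joined to $C$. Add each $\alpha\in\Lambda_i$ as a vertex joined to $C\cup\{s_i\}$. For each $S\subsetneq C$ with $S\cap U\in\mathcal F_\alpha$, add a *tail*. This is a path $t_1,t_2,\dots$ on $2^{2N-|S|}$ vertices, all joined to $S$, with $t_1$ also joined to $\alpha$.

In the order listed, the earlier neighbors of each vertex form a clique. So the graph is chordal. We call these neighbors the *default* parents. Recall that a path on $\ell$ vertices has optimum $\lfloor\log_2\ell\rfloor$.

**Lemma 10.** $3N+k+\Gamma-3\le\mathrm{OPT}(G)\le3N+k+\Gamma+1$.

*Proof of the upper bound.* Call a tail *entered* if $t_1\to\alpha$. In that case $\alpha$ is a parent of its hub and of every vertex of $C\setminus S$. Options are pairwise nonadjacent, so at most one of them has a child in $C$. Hence at most one tail is entered.

The policy has four steps.

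1. Query all hubs. Let $\alpha_i$ be the option that is a parent of $s_i$, or an arbitrary option if there is none.
2. Choose a minimizing set $T$ for these options. Query $T$, and query every $\alpha_i$ with $T\in\mathcal F_{\alpha_i}$. If a vertex of $T$ has an option as a parent, query that option too.
3. Choose $c\in C$, outside the set $S$ of the entered tail if there is one. Go counterclockwise around $C$ from $c$, querying each vertex that is still open.
4. Finish the remaining cells optimally.

Suppose a tail of $\alpha_i$ is entered. Either $T\in\mathcal F_{\alpha_i}$, or $T\not\subseteq S$ and a vertex of $T$ has parent $\alpha_i$. In both cases Step 2 queries $\alpha_i$. So Step 2 determines which tail is entered, if any.

In Step 4, every open cell is a subpath of a hook or of the entered tail. Each such path contains at most one open cell, since two could be oriented toward each other. Call a hook *active* if it contains an open cell, and *deep* if that cell includes some $f_j$. A deep hook costs at most 3, and any other active hook costs at most 1.

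For an active hook, some consistent orientation has $p\to y$. By (★) and the maximality of the clique $X\cup\{y\}$, we get $F(u)=X\cup\{y\}$. For a deep hook, some consistent orientation has $f_1\to p$, and hence $p\to a$. The core is closed, so both conclusions hold in the true orientation.

Assign $u$ to each active hook, and also $a$ to each deep hook. A parent set meets at most one hook, so the assigned vertices are distinct.

If no tail is entered, the hooks cost at most $3N/2$ and the core costs at most $N$. This gives the bound.

Now suppose a tail is entered. Every active hook has $X\subseteq S$, since otherwise $\alpha_i$ would be a parent of $u$. Thus $c\notin X$, and Step 3 reaches $a$ before $u$. For a deep hook, closing $a$ reveals $p\to a$, which closes $u$ by (★). So $u$ is never queried unless $u\in T$.

Counting this saved query, each active hook costs at most its number of assigned vertices, plus one if $u\in T$. The core and the hooks therefore cost at most $N+|S|+|T|$. The tail costs at most $2N-|S|$. Adding the hubs and the queried options gives at most $3N+k+\Gamma+1$. ∎

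*Proof of the lower bound.* Fix maximizing options $\alpha_1,\dots,\alpha_k$. The adversary maintains a set $A\subseteq C$, initially empty, and answers as follows.

- **A core vertex $u\notin A$.** Let $a$ be the next vertex clockwise outside $A$. Choose a copy of the hook $(A\cup\{u,a\},u,a)$ with no queried vertex, and call it *used*. Answer $A\cup\{a,y\}$, then add $a$ and $u$ to $A$.
- **A hub $s_i$.** Answer $C\cup\{\alpha_i\}$ if $\alpha_i$ is unqueried, and $C$ otherwise.
- **Any other vertex.** Give its default parents. The exception is an option already declared a parent of its hub, which gets the answer $C$.

The adversary continues until $\Gamma-1$ non-hub queries have been made. We exhibit a consistent orientation at every time up to that point.

Suppose there have been $j$ core queries. Removing two consecutive vertices from a circle of alternating parities leaves it alternating. So $|A|=2j$ and $|A\cap U|=j$. By the definition of $\Gamma$, at least $\Gamma-j$ indices $i$ have $A\cap U\in\mathcal F_{\alpha_i}$. One of these branches, say branch $i$, has received no query except possibly at its hub.

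Order the vertices as follows.

1. For each used hook in turn, list $p,f_1,\dots,f_7,y,a,u$.
2. List the tail of $\alpha_i$ with $S=A$, then $\alpha_i$, then $C\setminus A$.
3. List the remaining vertices in default order, except that a declared parent of a hub precedes that hub.

Every parent set is a clique, and all answers are respected.

The set $C\setminus A$ is an unqueried module, so it lies in one open cell. By (1), we may assume the policy always makes an optimal query in this cell. Every queried core vertex belongs to the gate of the cell. Hence the cell avoids $A$ and the used hooks, and the three rules cover every query that occurs.

When the adversary stops, suppose $s$ hubs have been queried. The orientation above has the following disjoint unqueried modules.

- Each used hook gives $\{p,f_1,\dots,f_7\}$ and $\{y,a\}$, with optima 3 and 1.
- The chosen tail has optimum $2N-2j$.
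- The clique $C\setminus A$ has optimum $N-2j-1$.
- Each unqueried hub other than $s_i$, together with one of its unqueried options, has optimum 1.

By (1), the total cost is at least
$$(\Gamma-1+s)+4j+(2N-2j)+(N-2j-1)+(k-s-1)=3N+k+\Gamma-3.\qquad∎$$

**Proof of Theorem 8.** Combine Lemmas 9 and 10. The graph has $n=2^{\Theta(k)}$ vertices and optimum $\Theta(k)$. The optima in the two cases differ by at least $\delta k/2-4$. For a small constant $\varepsilon_0$, the assumed algorithm would distinguish the cases in time $2^{O(k^{2-\eta})}=2^{O(M^{1-\eta/2})}$, where we may take $\eta<1$. This contradicts ETH. ∎

## 4 Exact Design Is PSPACE-Complete

**Theorem 11.** *It is PSPACE-complete to decide whether $\mathrm{OPT}(G)$ is at most a given number, even when that number is $m(G)$. If an optimal policy can be run in polynomial time on every graph, then $\mathrm P=\mathrm{PSPACE}$.*

Membership holds because the game has depth at most $n$. For hardness, we reduce from quantified Boolean formulas (Stockmeyer and Meyer 1973). Write the matrix of the formula as a circuit over the literals $x_i,\bar x_i$, $1\le i\le d$. The circuit uses AND and OR gates with two distinct inputs, and its output gate is $o$.

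We build a graph on which total loss at most zero can be guaranteed exactly when the formula is true.

### 4.1 The Construction

The core clique $C$ contains the literals, the gates, *clocks* $t_0,\dots,t_d$, and four further vertices $z_1,\dots,z_4$. A *petal* is a clique $Y$ joined to all of $C$. For $c\in C$ and $E\subsetneq Y$, the *pendant* $(c;E)$ is a vertex joined to exactly $(C\setminus\{c\})\cup(Y\setminus E)$. Its *label* is $c$. There are three kinds of gadgets.

- **Lock$(g;a,b)$** has the petal $\{y_1,y_2\}$ and the pendants $(g;\emptyset)$, $(a;y_1)$, $(b;y_2)$. We call $a$ the *key* of $y_1$, and $b$ the key of $y_2$.
- **An existential variable $x_i$** has the petal $Y=\{y_1,y_2,y_3\}$. Its pendants are $(t_i;\emptyset)$, $(x_i;y_1)$, $(\bar x_i;y_2)$, $(o;y_3)$, and $(z_j;Y\setminus\{y_j\})$ for $j=1,2,3$.
- **A universal variable $x_i$** has two petals $\{y,p_b,q_b\}$, $b\in\{0,1\}$, sharing $y$. Put $\ell_0=x_i$ and $\ell_1=\bar x_i$. Petal $b$ has the pendants $(\ell_b;y)$, $(t_{i-1};y)$, $(z_1;\{y,p_b\})$, $(z_2;\{y,q_b\})$, $(z_3;p_b)$ and $(z_4;q_b)$. Petal $0$ also has $(t_i;\emptyset)$.

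The graph has one gadget for each variable, together with these locks:

- Lock$(t_i;t_{i-1},z_1)$ for each $i\ge1$;
- Lock$(\ell;t_d,z_1)$ for each literal $\ell$;
- Lock$(g;a,b)$ for each gate $g=a\vee b$;
- Lock$(g;a,z_1)$ and Lock$(g;b,z_1)$ for each gate $g=a\wedge b$;
- Lock$(z_j;o,z_{j+1})$ for each $j$, with indices modulo 4.

The graph is chordal. Labels are distinct within a petal. Each pendant is adjacent to a *private* vertex of its petal, meaning one that lies in no other petal.

A *position* is a cell consisting of the unqueried core $C'$, some remnants of petals that each contain a private vertex, and some of their pendants with labels in $C'$. The queried core lies in its gate. A core vertex is *locked* if a pendant with that label is adjacent to the entire remnant of its petal. There are two *standard answers*.

- A core vertex gets the answer $\emptyset$. This removes the vertex and the pendants with that label.
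- A vertex $y$ of a remnant $Y$, with $|Y|\ge2$, gets the answer $C'\cup Y\setminus\{y\}$. This removes $y$ and the pendants adjacent to it. If $y$ is shared, it also removes the other petal and its pendants.

By (2), standard answers have nonnegative loss. They act on the gadgets as follows.

- Querying a lock vertex after its key *opens* the lock. What remains is one vertex with no pendants.
- Querying $y_1$, $y_2$ or $y_3$ *plays* an existential gadget. It becomes a lock on $x_i$, $\bar x_i$ or $o$, respectively.
- Querying $y$ after $t_{i-1}$ plays a universal gadget. It becomes a lock on $x_i$ or $\bar x_i$, as the adversary chooses.

The keys of these new locks are among the $z_j$. We interpret the literal that receives the new lock as false.

### 4.2 False Formulas

A *trap* is a maximal clique $K$ with distinct vertices $a,a'$ such that $K\setminus\{a\}$ and $K\setminus\{a'\}$ each lie in another maximal clique.

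**Lemma 12.** *In a cell containing a trap, the adversary can force positive loss.*

*Proof.* We use induction on the size of the cell. Once positive loss has occurred, the adversary preserves it by always answering $\emptyset$.

If the query is in $K\setminus\{a,a'\}$, answer $\emptyset$. A trap remains among the neighbors of the query.

If the query is $a$, answer $P=K\setminus\{a\}$. Any other common neighbor of $P$ lies upstream. Otherwise, following its elimination-tree path up to $a$ would give a successor of $a$. So the loss is 1. The query $a'$ is symmetric.

If the query is $v\notin K$, take an orientation with $K$ first, and extend $F(v)$ to a maximal clique $L$. Answer $P=L\setminus\{v\}$. Enlarging the parent set only shrinks $R(v)$, so $K$ lies upstream. Either the loss is 1, or it is 0 and $P\ne K$ is a maximal clique upstream. In the latter case, if the other clique containing $K\setminus\{a\}$ meets $R(v)$, then $K\setminus\{a\}\subseteq P$. The same holds for $a'$, so the trap remains. ∎

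**Lemma 13.** *If the formula is false, then $\mathrm{OPT}(G)>m(G)$.*

*Proof.* Call a query *legal* if it targets an unlocked core vertex, opens a lock, or plays a gadget. The adversary gives standard answers to legal queries. While no $z_j$ has been queried, every other query in the position allows positive loss.

- For a pendant, answer its whole neighborhood. The loss is 1.
- For a vertex $c$ locked at a remnant $Y$, answer $C'\cup Y\setminus\{c\}$. The loss is 1.
- For the remaining vertex of an opened lock, answer $C'$. The loss is 1.
- For a lock vertex $y_1$ whose key $a$ is unqueried, the standard answer leaves a trap with distinguished vertices $a$ and $y_2$. The case of $y_2$ is symmetric.
- For $p_b$ in an unplayed universal gadget, the standard answer leaves a trap with $z_3$ and $q_b$. The case of $q_b$ is symmetric.
- For a shared vertex queried before $t_{i-1}$, a standard answer leaves a trap with $t_{i-1}$ and $\ell_b$.

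Suppose all queries are legal. Until some $z_j$ is queried, the clocks must be queried in order, and gadget $i$ must be played before $t_i$. So when a universal gadget is played, all earlier gadgets have been played. The adversary can therefore follow its winning strategy for the formula.

No literal or gate can be queried before $t_d$. After $t_d$, if an existential gadget has put a lock on $o$, that lock cannot be opened. Otherwise only true literals and true gates can be queried. In either case $o$ cannot be queried before some $z_j$. But no $z_j$ can be queried before $o$. The policy must therefore eventually make an illegal query. ∎

### 4.3 True Formulas

Here the policy must handle every possible answer. Call a state *safe* if no pendant shares a cell with its label.

**Lemma 14.** *All open pendants of a state lie in one cell. From any state, further loss at most 1 can be guaranteed. From a safe state, further loss at most 0 can be guaranteed.*

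*Proof.* If a pendant $x$ with label $c$ has a child, then (★) gives $N(x)\subseteq\mathrm{Pa}(c)$. So $c$ is the last core vertex, and its parents include a private vertex of the petal of $x$. Hence at most one pendant has a child in any orientation. An open pendant has a child when it is the source of its cell. Since cells are oriented independently, the first claim follows.

Query the open core vertices in any order. By (2), an answer $P$ at $c$ with loss 1 has a common neighbor $x$ upstream. This vertex is not adjacent to $c$, so it is an open pendant labeled $c$. Thus $c$ is known to be the last core vertex, and the state is now safe. Such an answer cannot occur from a safe state, and safe states stay safe.

Once the core is closed, every cell has at most two maximal cliques. This is clear for a cell without pendants. If an open cell contains a pendant, then its label is the last core vertex and lies outside the gate. So the petal vertices of the cell are all parents of that label, and form a clique. By the first paragraph, the cell has no second pendant.

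In a cell with at most two maximal cliques, query a vertex adjacent to all the others. The loss is at most 0, and every new cell again has at most two maximal cliques. ∎

Call an answer *harmless* if it has loss $-1$, or has loss 0 and leaves a safe state. By Lemma 14, a policy with no previous loss succeeds after a harmless answer.

**Lemma 15.** *In a position, every nonstandard answer at an unlocked core vertex is harmless.*

*Let $u$ lie in a remnant with at least two vertices, and be adjacent to all other remaining petal vertices of its gadget. Then every answer at $u$ is harmless, or has loss 0 and is standard, $C'$, or $\emptyset$.*

*Proof.* Let $u$ be the query and $P\ne\emptyset$ its answer.

Suppose $P$ contains a pendant $x$. Then $x$ is the only pendant that can still be open. It lies upstream, while its label is a child of $u$. So the state is safe. Every other common neighbor of $P$ is adjacent to $u$, so the loss is at most 0.

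Suppose $P$ contains no pendant and $u$ is full. Then $F(u)=C'\cup Y$ for a remnant $Y$. For a petal vertex, this is a standard answer. Its loss is 0, because $P$ contains $C'$ and a private vertex. For an unlocked core vertex, the loss is also 0. That vertex is last in the core, so the state is safe.

Suppose finally that $u$ is slack. Either the loss is $-1$, or it is 0 and $P$ has a common neighbor $x$ upstream. In the latter case $x$ is not adjacent to $u$, and $P$ is exactly the set of common neighbors of $x$ and $u$.

- If $u$ is in the core, then $x$ is an open pendant labeled $u$. The state is safe.
- If $u$ is a petal vertex and $x$ is a pendant, then all open pendants lie upstream with $x$. The label of $x$ is a child of $u$, so no upstream core vertex can be last. The state is safe.
- If both are petal vertices, they lie in different gadgets. So $P=C'$. ∎

**Lemma 16.** *If the formula is true, then $\mathrm{OPT}(G)=m(G)$.*

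*Proof.* The policy first queries $t_0$. For $i=1,\dots,d$, it plays gadget $i$, opens the lock on $t_i$, and queries $t_i$. At existential gadgets it follows a winning strategy for the formula.

It then queries, in order, the true literals, the true gates, the $z_j$, the false literals, and the remaining gates. Gates are taken in topological order. Before each query it opens all remaining locks on that vertex, and a key is always available.

With standard answers, this sequence has no loss and ends in a safe state. By Lemma 15, only two other answers need attention.

- **A petal vertex gets the answer $C'$.** Its gadget disappears from the position. The policy continues, assigning a vanished universal variable arbitrarily.
- **A petal vertex gets the answer $\emptyset$.** Only that gadget remains with the core. Exactly one core vertex $g$ is locked, namely the label of the pendant adjacent to its whole petal. Query all the other core vertices. Unless an answer is harmless, we are left with $g$, the remnants, and one pendant $x$.

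In the second case, a single remnant gives a cell with two maximal cliques, which is solved without loss. Two remnants give the cliques $\{g,p_0,q_0\}$, $\{g,p_1,q_1\}$ and $\{p_0,q_0,x\}$. Query $p_0$. By (2), the loss is at most 0. No resulting cell contains both $x$ and one of $p_1,q_1$, so each has at most two maximal cliques.

The open cells split off earlier contain neither core vertices nor pendants. They too are solved without loss. ∎

**Proof of Theorem 11.** Lemmas 13 and 16 prove the first claim.

For the second, take a closed quantified formula $\psi$. Apply the construction to a prenex form of
$$\exists x_1\,[(x_1\wedge\psi)\vee(\bar x_1\wedge\neg\psi)]$$
with $x_1$ first. This formula is true, and the only winning value of $x_1$ is the truth value of $\psi$.

Run an optimal policy against standard answers until it plays the first gadget. No universal choice arises before then. By the proof of Lemma 13, the policy must make only legal queries and must choose the winning value. Its choice decides $\psi$. ∎

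## 5 Conclusion

The minimax number of adaptive interventions is PSPACE-complete to compute. It can be approximated within any fixed factor above one in time $n^{\tilde O(\log n)}$, and under ETH this time is essentially necessary.

Theorem 8 applies to any method that reports a nearly optimal worst-case guarantee. It leaves open whether a nearly optimal policy can be run in polynomial time without knowing its own worst-case cost. The corresponding questions for randomized policies and for interventions on several vertices are also outside our results.
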